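\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The best constant in the large deviation bound for the least squares estimator in continuous-time models with sub-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear regression in continuous time with a jointly strictly sub-Gaussian noise is studied. For a regression function that is bi-Lipschitz in the parameter, the best possible constant in the Gaussian tail bound for the least squares estimator is found. It does not depend on the dimension of the parameter. It exceeds the constant given by the known methods exactly when the ratio of the two Lipschitz constants is less than $\pi/2$.
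\end{abstract}

\section{Introduction}

An exponential bound for the tail of a normalized estimation error gives at once consistency, a rate of convergence and bounds for all moments. The classical bound of this kind, for maximum likelihood, belongs to Ibragimov and Has'minskii~\cite{IH}. For the least squares estimator (l.s.e.) in nonlinear regression, Ivanov~\cite{Iv76} found a power bound, and Prakasa Rao~\cite{PR} an exponential one under Gaussian errors. Sieders and Dzhaparidze~\cite{SD} carried the method of~\cite{IH} over to $M$-estimators and treated independent sub-Gaussian errors.

Dependent sub-Gaussian noise was considered by Ivanov~\cite{Iv17} in discrete time and by Ivanov and Orlovskyi~\cite{IO} in continuous time. Let $q$ be the dimension of the parameter, let $c_0<c_1$ be the squared lower and upper Lipschitz constants of the normalized regression function, and let $d_0$ bound the covariance operator of the noise. According to~\cite{IO}, the normalized error exceeds $R$ with probability at most $B\exp\{-bR^2\}$, for any
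\begin{equation}\label{old}
b<\frac{c_0}{8d_0(1+q)}.
\end{equation}

Golubev and Spokoiny~\cite[Corollary 2.5]{GS} showed, for general minimum contrast estimators, that one can come arbitrarily close to the Chernoff exponent for comparing the true parameter with a single competitor; see also~\cite{Sp}. For least squares this corresponds to $b<c_0/(8d_0)$, so we do not regard the removal of the factor $1+q$ as new. These arguments use only the fact that the estimator fits the data at least as well as the true parameter does. That fact cannot give more than $c_0/(8d_0)$ even in the linear Gaussian model \cite[Example 1.3]{GS}, where the right value is $c_0/(2d_0)$. Asymptotic rates for a fixed model with independent observations were studied by Kester and Kallenberg~\cite{KK} and Arcones~\cite{Ar}. Such rates are described by variational problems that depend on the model.

In this paper we prove that the supremum of the constants $b$ that are valid under the conditions of~\cite{IO} equals, for every $q$,
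\begin{equation}\label{bstar}
b_*=\frac{c_0}{2d_0}\,m^2\bigl(\sqrt{c_1/c_0}\bigr),
\end{equation}
where $m$ is the function given by~\eqref{defm} below. It satisfies $m(1+)=1$, $m(\kappa)>\frac12$ for $\kappa<\frac\pi2$, and $m(\kappa)=\frac12$ for $\kappa\ge\frac\pi2$. Thus $c_0/(8d_0)$ can be improved if and only if $c_1/c_0<\pi^2/4$. The upper bound holds with the exponent $b_*R^2$ itself, for all $R>0$, with an explicit polynomial factor. Moreover, $\sqrt{c_1/c_0}$ may be replaced in \eqref{bstar} by a local quantity, which can be close to $1$ however large $c_1/c_0$ is.

The observations are
\[
X(t)=a(t,\theta)+\varepsilon(t),\quad t\in[0,T].
\]
Here $\theta$ lies in a bounded open convex set $\varTheta\subset\mathbb R^q$ with closure $\varTheta^c$. The function $a$ is continuous on $\mathbb R_+\times\varTheta^c$, and $a(t,\cdot)\in C^1(\varTheta)$. All conditions are taken from~\cite{IO} and keep their labels.

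\smallskip
{\bf N1.} The process $\varepsilon$ is centred and is continuous both in mean square and almost surely.
\smallskip

The inner product and the norm of $H=L_2([0,T])$ are denoted by $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$.

\begin{defin}
An l.s.e. is a random vector $\theta_T\in\varTheta^c$ at which $Q_T(\tau)=\|X-a(\cdot,\tau)\|_T^2$ attains its minimum over $\varTheta^c$.
\end{defin}

The usual normalization of $\theta_T-\theta$ is the matrix $d_T(\theta)=\diag(d_{iT}(\theta))$ with $d_{iT}(\theta)=\|\partial a(\cdot,\theta)/\partial\theta_i\|_T$, assumed nonsingular.

Section~\ref{s2} reduces the tail bound to a deterministic problem about nearest points and sharpens the general theorem of~\cite{IO}. Section~\ref{s3} solves this problem in the bi-Lipschitz case and contains the main result, Theorem~\ref{t2}. Section~\ref{s4} shows that the constants are exact already for a stationary Gaussian noise. Section~\ref{s5} gives two examples.

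\section{Large deviations under a jointly strictly sub-Gaussian noise}\label{s2}

\begin{defin}[see \cite{BK}]
The process $\varepsilon$ is jointly strictly sub-Gaussian (j.s.s.-G.) if $Ee^{\zeta}\le\exp\{\frac12E\zeta^2\}$ for every finite linear combination $\zeta$ of its values.
\end{defin}

{\bf N2.} (i) The process $\varepsilon$ is j.s.s.-G. (ii) There is $d_0>0$ such that $E\langle\varepsilon,x\rangle_T^2\le d_0\|x\|_T^2$ for all $T>0$ and $x\in H$.
\smallskip

Put $\xi=\varepsilon/\sqrt{d_0}$. By \cite[Lemma 1]{IO}, conditions {\bf N1} and {\bf N2} imply
\begin{equation}\label{mgf}
E\exp\langle\xi,x\rangle_T\le\exp\{\|x\|_T^2/2\}
\end{equation}
for continuous $x$. The Fatou lemma extends this to all $x\in H$.

\begin{lemma}\label{l1}
Under {\bf N1} and {\bf N2}, $P\{\xi\in C\}\le\exp\{-\frac12\dist^2(0,C)\}$ for every nonempty closed convex set $C\subset H$.
\end{lemma}

\begin{proof}
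This is the classical Chernoff argument. If $x_0$ is the point of $C$ of least norm, then $\langle x,x_0\rangle_T\ge\|x_0\|_T^2$ on $C$. Apply the Markov inequality and \eqref{mgf} with $x=x_0$.
\end{proof}

Let $M\subset H$ be compact, and let $\Pi(x)$ be the set of points of $M$ nearest to $x$. For a compact $Y\subset M$ and $h>0$ put
\[
D(Y,h)=\inf\{\|x\|_T:\ \dist(v,Y)\le h\ \text{for some } v\in\Pi(x)\}.
\]
The next lemma shows that this quantity governs the probability that $\xi$ is projected into $Y$. The proof combines standard chaining with a device from approximation theory, going back to Stechkin~\cite{St}: a point is moved towards an almost nearest point.

\begin{lemma}\label{l2}
Assume {\bf N1} and {\bf N2}. Let $n\ge1$, $A\ge1$, $\Lambda\ge\sqrt n$ and $0<h\le\Lambda$. Suppose that $Y\ne\emptyset$, that $\|y\|_T\le\Lambda$ on $Y$, and that for every $r\in(0,\Lambda]$ the set $Y$ contains an $r$-net with at most $(A\Lambda/r)^n$ points. Then
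\[
P\{\Pi(\xi)\cap Y\ne\emptyset\}\le\Bigl(\frac{60A\Lambda^4}{nh^2}\Bigr)^n\exp\Bigl\{-\frac12D^2(Y,h)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $D=D(Y,h)$. Taking $x\in Y$ shows that $D\le\Lambda$. Set
\[
\mu=\frac n{\Lambda^2}\le1,\qquad \eta=\frac{\mu h^2}{16\Lambda},\qquad N=\Bigl(\frac{A\Lambda}\eta\Bigr)^n=\Bigl(\frac{16A\Lambda^4}{nh^2}\Bigr)^n.
\]
For $j\ge0$ let $Y_j\subset Y$ be a $2^{-j}\eta$-net with at most $2^{jn}N$ points. To each $y\in Y_{j+1}$ assign a parent $y^-\in Y_j$ with $\|y-y^-\|_T\le2^{-j}\eta$. Consider the inequalities
\begin{equation}\label{links}
\langle\xi,y-y^-\rangle_T\le2^{-j}(j+2)\eta\Lambda,\qquad y\in Y_{j+1},\ j\ge0.
\end{equation}
By Lemma~\ref{l1} for half-spaces and the bound $(j+2)^2\ge1+3(j+1)$, the probability that at least one of them fails is at most
\[
N\sum_{j\ge0}2^{(j+1)n}e^{-(j+2)^2\Lambda^2/2}\le Ne^{-\Lambda^2/2}\sum_{j\ge0}(2e^{-3/2})^{(j+1)n}\le Ne^{-D^2/2}.
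\]

Suppose that \eqref{links} holds and $y\in\Pi(\xi)\cap Y$. Approximate $y$ by points of $Y_j$, $j\to\infty$, and follow their parents down to $Y_0$. Some $p\in Y_0$ is reached infinitely often. For this $p$ we have $\|y-p\|_T\le2\eta$ and $\langle\xi,y-p\rangle_T\le6\eta\Lambda$, so that
\[
\|\xi-p\|_T^2-\|\xi-y\|_T^2=2\langle\xi,y-p\rangle_T+\|p\|_T^2-\|y\|_T^2\le16\eta\Lambda=\mu h^2.
\]
Hence $\xi$ belongs to the set
\[
C_p=\{x\in H:\ \|x-p\|_T^2-\|x-v\|_T^2\le\mu h^2\ \text{for all }v\in M\}.
\]
The constraints are affine in $x$, so $C_p$ is closed and convex.

Let $x\in C_p$, $x'=(1-\mu)x+\mu p$ and $v\in\Pi(x')$. Since the constraints are affine,
\[
0\le\|x'-p\|_T^2-\|x'-v\|_T^2\le(1-\mu)\mu h^2-\mu\|p-v\|_T^2 .
\]
Thus $\|p-v\|_T\le h$, and therefore $D\le\|x'\|_T\le\|x\|_T+\mu\Lambda$. It follows that $\|x\|_T^2\ge D^2-2\mu\Lambda D\ge D^2-2n$. By Lemma~\ref{l1}, $P\{\xi\in C_p\}\le e^ne^{-D^2/2}$.

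The probability in question is thus at most $N(1+e^n)e^{-D^2/2}$. Finally, $1+e^n\le(1+e)^n$ and $16(1+e)<60$.
\end{proof}

As in \cite{SD,IO}, put
\begin{gather*}
U_T(\theta)=d_T(\theta)(\varTheta^c-\theta),\qquad \varGamma_{T,\theta,R}=\{u\in U_T(\theta):R\le\|u\|\le R+1\},\\
\varDelta(t,u)=a(t,\theta+d_T^{-1}(\theta)u)-a(t,\theta),\qquad\varPhi_T(u,v)=\|\varDelta(\cdot,u)-\varDelta(\cdot,v)\|_T^2.
\end{gather*}
From now on
\[
F(u)=\varDelta(\cdot,u)/\sqrt{d_0},\qquad M=F(U_T(\theta)),\qquad \hat u=d_T(\theta)(\theta_T-\theta).
\]
The definition of the l.s.e. says that $F(\hat u)\in\Pi(\xi)$. Since $0\in M$, we also have
\begin{equation}\label{half}
\|v\|_T\le\|x\|_T+\|x-v\|_T\le2\|x\|_T\qquad\text{for }v\in\Pi(x).
\end{equation}

The symbol $\gamma(R)$ stands for polynomials whose coefficients do not depend on $T,\theta,u,v$. The following conditions are imposed for $T>T_0$ and $R>R_0$.

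\smallskip
{\bf R1.} There are $r_0>0$ and $\rho\in(0,1]$ such that $\varPhi_T(u,v)\le\gamma(R)\|u-v\|^{2\rho}$ and $\varPhi_T(u,0)\le\gamma(R)$ whenever $u,v\in\varGamma_{T,\theta,R}$ and $\|u-v\|\le r_0$.

\smallskip
{\bf R2.} For some $\delta\in(0,\frac12)$ one has $\varPhi_T(u,0)\ge2d_0\delta^{-2}g_T(R)$ on $\varGamma_{T,\theta,R}$. Here $g_T(R)\uparrow\infty$ as $R\to\infty$, and $R^re^{-g_T(R)}\to0$ as $R,T\to\infty$ for each $r>0$.

\begin{thm}\label{t1}
Under {\bf N1}, {\bf N2} and {\bf R1}, for $T>T_0$ and $R>R_0$,
\begin{equation}\label{shell}
P\{\hat u\in\varGamma_{T,\theta,R}\}\le\gamma(R)\exp\bigl\{-\tfrac12D^2\bigl(F(\varGamma_{T,\theta,R}),1\bigr)\bigr\}.
\end{equation}
If {\bf R2} holds as well, then for every $b_0\in(0,1/(4\delta^2))$ there is $B_0$ such that, for all sufficiently large $T$ and $R$,
\begin{equation}\label{general}
P\{\|d_T(\theta)(\theta_T-\theta)\|\ge R\}\le B_0\exp\{-b_0g_T(R)\}.
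\end{equation}
\end{thm}

\begin{proof}
We may assume that $\varGamma=\varGamma_{T,\theta,R}$ is not empty. Put $n=q/\rho$. By {\bf R1} there is a polynomial $\Lambda=\Lambda(R)\ge\sqrt n$ such that $\|F(u)\|_T\le\Lambda$ and $\|F(u)-F(v)\|_T\le\Lambda\|u-v\|^\rho$ for all $u,v\in\varGamma$. For pairs with $\|u-v\|>r_0$ this follows from the bound on $\varPhi_T(\cdot,0)$. By comparison of volumes, a maximal $(r/\Lambda)^{1/\rho}$-separated subset of $\varGamma$ has at most
\[
\bigl(1+2(R+1)(\Lambda/r)^{1/\rho}\bigr)^q\le\bigl((2R+3)\Lambda/r\bigr)^n
\]
points when $r\le\Lambda$. Its image is an $r$-net in $F(\varGamma)$. Lemma~\ref{l2} with $A=2R+3$ and $h=1$ gives \eqref{shell}.

Fix $b_1\in(b_0,1/(4\delta^2))$. By {\bf R2} and \eqref{half}, $D(F(\varGamma),1)\ge\frac12(\delta^{-1}\sqrt{2g_T(R)}-1)$. Hence $\frac12D^2(F(\varGamma),1)\ge b_1g_T(R)-C$ with $C=C(\delta,b_1)$. Since $g_T$ is monotone, summation of \eqref{shell} yields
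\[
P\{\|\hat u\|\ge R\}\le e^{C}e^{-b_0g_T(R)}\sum_{j\ge0}\gamma(R+j)e^{-(b_1-b_0)g_T(R+j)}.
\]
For any fixed $r$ we have $g_T(R)\ge r\ln R$ once $T$ and $R$ are large. So the last sum is bounded uniformly in such $T$ and $R$.
\end{proof}

In \cite[Theorem 1]{IO}, inequality \eqref{general} is obtained for $b_0<\rho/(\rho+q)\le\frac12$, whereas $1/(4\delta^2)>1$. Inequality \eqref{general} rests on \eqref{half} and is of the type found in~\cite{GS}. To go further we need a better lower bound for $D$.

\section{Large deviations in models with a bi-Lipschitz regression function}\label{s3}

In this section $d_T(\theta)$ is replaced, in the definitions of $U_T(\theta)$, $\varPhi_T$, $F$ and $\hat u$, by a nonsingular diagonal matrix $s_T$ that does not depend on $\theta$.

\smallskip
{\bf R3.} There are $0<c_0<c_1<\infty$ such that, for $T>T_0$ and $u,v\in U_T(\theta)$,
\[
c_0\|u-v\|^2\le\varPhi_T(u,v)\le c_1\|u-v\|^2 .
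\]

The l.s.e. fits the data at least as well as every point of the segment that joins it to $\theta$. Under {\bf R3} the image of this segment is a curve of the following kind.

\begin{defin}
Let $\kappa\ge1$. A curve $c(s)$, $0\le s\le S$, in a real Hilbert space, parametrized by arc length, is called $\kappa$-admissible if $s\le\kappa\|c(s)-c(0)\|$ for all $s$.
\end{defin}

This is a one-sided bound on the distortion in the sense of Gromov~\cite{Gr}. The value $\pi/2$ and shortest paths around a ball are familiar in that subject; see Denne and Sullivan~\cite{DS}. Logarithmic spirals are the standard examples of rotation under small strain; see John~\cite{Jo}. The extremal curves below combine these shapes.

We first construct the function $m$. Fix $\kappa\in(1,\pi/2)$, and put $\alpha=\arccos(1/\kappa)$ and $\nu=\tan\alpha=\sqrt{\kappa^2-1}$. In the complex plane, start from $0$, follow the circle $|z-i|=1$ counterclockwise through an angle $\varphi\in(0,\pi]$, and then follow the tangent for a length $\ell\ge0$. The end point is
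\[
Z(\varphi,\ell)=i-ie^{i\varphi}+\ell e^{i\varphi}=re^{i(\varphi-\omega)},
\]
where
\begin{equation}\label{polar}
r\cos\omega=\ell+\sin\varphi,\qquad r\sin\omega=1-\cos\varphi .
\end{equation}
As $\ell$ grows from $0$ to $\infty$, the angle $\omega$ decreases from $\varphi/2$ to $0$. The ratio of the length of this path to its chord is
\begin{equation}\label{ratio}
\frac{\varphi+\ell}r=\cos\omega+k(\varphi)\sin\omega,\qquad k(\varphi)=\frac{\varphi-\sin\varphi}{1-\cos\varphi}.
\end{equation}
On $(0,\pi]$ we have
\[
k'(\varphi)=1-k(\varphi)\cot\frac\varphi2=\frac{2-2\cos\varphi-\varphi\sin\varphi}{(1-\cos\varphi)^2}>0 .
\]
So $k$ increases from $0$ to $\pi/2$, and $k(\varphi)<\tan(\varphi/2)$. Define $\varphi_*\in(0,\pi)$ by $k(\varphi_*)=\nu$; then $\varphi_*>2\alpha$. The values $\varphi=\varphi_*$ and $\omega=\alpha$ determine a point $z_*=r_*e^{i\psi_*}$ with $\ell>0$, at which the ratio \eqref{ratio} equals $\kappa$. Explicitly,
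\[
r_*=\frac{1-\cos\varphi_*}{\sin\alpha},\qquad\psi_*=\varphi_*-\alpha>\alpha .
\]
Through $z_*$ passes the logarithmic spiral $re^{i\Psi(r)}$, where $\Psi(r)=\psi_*+\nu\ln(r/r_*)$.

Let $\mathcal E=\{z:\re z\ge0,\ |z-i|\ge1\}$. A point $z\in\mathcal E$ with $\im z>0$ equals $Z(\varphi,\ell)$ for exactly one pair $(\varphi,\ell)$, and for such a point we set
\begin{equation}\label{defL}
L(z)=\varphi+\ell=\arg(z-i)+\frac\pi2+\ell-\arctan\ell,\qquad\ell=\sqrt{|z-i|^2-1}.
\end{equation}
For $\im z\le0$ we set $L(z)=|z|$. The function $L$ is continuous on $\mathcal E$. The derivative of $\ell-\arctan\ell$ with respect to $t=|z-i|$ is $\sqrt{1-t^{-2}}$. Hence the last expression for $L$ in \eqref{defL} is a $C^1$ function on all of $\mathcal E$, with a gradient of norm one, that vanishes at $0$. Consequently every path in $\mathcal E$ from $0$ to $z$ has length at least $L(z)$.

Now put
\begin{gather}
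\mathcal A=\{z\in\mathcal E:|z|\le r_*,\ L(z)\le\kappa|z|\}\cup\{z\in\mathcal E:|z|\ge r_*,\ \arg z\le\Psi(|z|)\},\notag\\
m(\kappa)=\min_{z\in\mathcal A\setminus\{0\}}\frac{|z-i|}{|z|},\qquad1<\kappa<\frac\pi2 .\label{defm}
\end{gather}
The set $\mathcal A$ is closed. The quotient tends to $\infty$ at $0$ and to $1$ at infinity, and it is less than $1$ at distant points of the positive imaginary axis, which belong to $\mathcal A$. So the minimum is attained and is less than $1$, and every minimizer has imaginary part greater than $\frac12$. We complete the definition by $m(1)=1$ and $m(\kappa)=\frac12$ for $\kappa\ge\pi/2$.

The two parts of $\mathcal A$ fit together in the following sense. For $z=r_*e^{i\psi}\in\mathcal E$, $|\psi|\le\pi/2$,
\begin{equation}\label{support}
L(z)-\kappa r_*\ge r_*(\psi-\psi_*)\sin\alpha,\quad\text{and the two sides have the same sign.}
\end{equation}
Indeed, the points $Z(\varphi,\ell)$ of modulus $r_*$ are parametrized by $0<\varphi\le2\arcsin\min(1,r_*/2)$. For their argument $\psi=\varphi-\omega$, differentiation of \eqref{polar} gives
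\[
d\psi=\frac{\ell}{\ell+\sin\varphi}\,d\varphi,\qquad d(\varphi+\ell)=(1-\cos\varphi)\,d\psi .
\]
Thus $\varphi+\ell$ is a strictly increasing convex function of $\psi>0$. It stays convex when extended to $\psi\le0$ by its limiting value $r_*$. At $\psi_*$ it has the value $\kappa r_*$ and the slope $1-\cos\varphi_*=r_*\sin\alpha$. This proves \eqref{support}.

\begin{lemma}\label{l3}
Let $\kappa\ge1$, let $c$ be a $\kappa$-admissible curve, and suppose that $\|x-c(0)\|\le\|x-c(s)\|$ for all $s\in[0,S]$. Then
\[
\|x-c(S)\|\ge m(\kappa)\,\|c(S)-c(0)\|.
\]
\end{lemma}

\begin{proof}
For $\kappa\ge\pi/2$ this is the triangle inequality, as in \eqref{half}. For $\kappa=1$ the curve is a segment, so $\langle x-c(0),c(S)-c(0)\rangle\le0$, and the claim follows. The case $x=c(0)$ is trivial. In the remaining case we may assume, after a shift and a dilation, that $c(0)=0$ and $\|x\|=1$. The planar curve
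\[
z(s)=\|c(s)-\langle c(s),x\rangle x\|+i\langle c(s),x\rangle
\]
is $1$-Lipschitz and satisfies $|z(s)|=\|c(s)\|$ and $|z(s)-i|=\|c(s)-x\|$. It therefore lies in $\mathcal E$, and
\begin{equation}\label{adm}
\max\{|z(s)|,L(z(s))\}\le s\le\kappa|z(s)|.
\end{equation}
It suffices to show that $z(S)\in\mathcal A$. If $|z(S)|\le r_*$, this is contained in \eqref{adm}.

Otherwise choose $s_0$ with $|z(s_0)|=r_*$. On $[s_0,S]$ write $z=re^{i\psi}$ with Lipschitz functions $r>0$ and $\psi\in[-\pi/2,\pi/2]$, and consider
\[
G(s)=(\psi-\Psi(r))\sin\alpha+\kappa-\frac sr .
\]
By \eqref{support} and \eqref{adm}, $G(s_0)\le0$. Since $\nu\sin\alpha=\kappa-\cos\alpha$, almost everywhere
\[
rG'=r\psi'\sin\alpha+\Bigl(\frac sr-\kappa+\cos\alpha\Bigr)r'-1 .
\]
We have $1\le s/r\le\kappa$, and $\kappa-1\le2/\kappa=2\cos\alpha$ because $\kappa<2$. So the coefficient of $r'$ is at most $\cos\alpha$ in absolute value. As $(r\psi')^2+(r')^2\le1$, the Cauchy--Schwarz inequality gives $G'\le0$. Hence $G(S)\le0$. Together with $S\le\kappa r(S)$ this yields $\psi(S)\le\Psi(r(S))$.
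\end{proof}

Equality is attained by a curve that satisfies the distortion bound for all pairs of its points. This is what will make the constant exact under {\bf R3}.

\begin{lemma}\label{l4}
Let $1<\kappa\le\pi/2$. There is a $C^1$ curve $c:[0,S]\to\mathbb C$ of unit speed, with $S>0$ and $c(0)=0$, such that for all $s,s'$
\[
|c(s)-i|\ge1,\qquad|s-s'|\le\kappa|c(s)-c(s')|,\qquad S=\kappa|c(S)|,\qquad|c(S)-i|=m(\kappa)|c(S)|.
\]
Furthermore, $m(\kappa)>\frac12$ if $\kappa<\pi/2$.
\end{lemma}

\begin{proof}
For $\kappa=\pi/2$ take the semicircle from $0$ to $2i$. Let $\kappa<\pi/2$.

The inequality $|re^{i\psi}-i|>1$ means that $r>2\sin\psi$, and it holds at $z_*$. The derivative of $\ln(r/\sin\Psi(r))$ with respect to $\ln r$ is $1-\nu\cot\Psi$, which is positive for $\alpha<\Psi<\pi$. Hence the part of the spiral with $r\ge r_*$ and $\Psi<\pi$ does not meet the disc $|z-i|\le1$.

Next, $2i\notin\mathcal A$. Indeed, $L(2i)=\pi>2\kappa$, so $2i\in\mathcal A$ would require $r_*\le2$ and $\Psi(2)\ge\pi/2$. If $\psi_*\le\pi/2$, the spiral would then meet the segment $(0,2i]$, which we have excluded. If $\psi_*>\pi/2$, then $r_*>(1+\sin\alpha)/\sin\alpha>2$.

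The map $w=i/z$ takes $\mathcal E\setminus\{0\}$ onto $\{\re w\le\frac12,\ \im w\ge0\}\setminus\{0\}$, and it turns $|z-i|/|z|$ into $|1-w|$. The only local minimum of this function is the global one at $w=\frac12$, that is, at $z=2i$. Let $z_0$ be a minimizer in \eqref{defm}. We conclude that $m(\kappa)>\frac12$ and that $\mathcal A$ is not a neighbourhood of $z_0$ in $\mathcal E$. In view of the sign statement in \eqref{support}, two cases remain.

{\it Case 1: $|z_0|\le r_*$ and $L(z_0)=\kappa|z_0|$.} Write $z_0=Z(\varphi,\ell)$, and let $c$ be the circular arc followed by the tangent segment. Only the bound on $|s-s'|$ needs proof. By \eqref{ratio}, $\kappa^2\le1+k^2(\varphi)$, so $\varphi\ge\varphi_*$. Then \eqref{polar} and $|z_0|\le r_*$ give $\omega\ge\alpha$. Therefore
\[
k(\varphi)\sin\omega\cos\omega=\kappa\cos\omega-\cos^2\omega\le\sin^2\omega .
\]
It follows that $\cos\omega'+k(\varphi)\sin\omega'$ is nonincreasing in $\omega'\in[\omega,\pi/2]$. So the ratio \eqref{ratio} is at most $\kappa$ at $(\varphi,\ell')$ for all $\ell'\le\ell$. For any fixed $\ell$, the derivative of this ratio in $\varphi$ has the sign of
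\[
r^2-(\varphi+\ell)(\ell\cos\varphi+\sin\varphi)=\ell^2(1-\cos\varphi)+\ell(\sin\varphi-\varphi\cos\varphi)+(2-2\cos\varphi-\varphi\sin\varphi),
\]
which is positive on $(0,\pi]$. Thus the ratio is at most $\kappa$ at every $(\varphi',\ell')$ with $\varphi'\le\varphi$ and $\ell'\le\ell$. Each subarc of $c$ is either a segment or congruent to the path leading to such a point $Z(\varphi',\ell')$. This proves the bound.

{\it Case 2: $|z_0|>r_*$ and $\arg z_0=\Psi(|z_0|)$.} Let $c$ consist of the arc and the tangent segment leading to $z_*$, followed by the spiral from $z_*$ to $z_0$. On the spiral $ds=\kappa\,dr$, and the tangent has the direction $\Psi+\alpha$, which equals $\varphi_*$ at $z_*$. Hence $c$ is $C^1$, it avoids the open disc, and $S=\kappa|z_0|$. The argument of Case 1, applied to $z_*$, gives the bound on $|s-s'|$ for $s,s'\le s_*=\kappa r_*$.

The direction $\vartheta(s)$ of the tangent is nondecreasing and takes values in $[0,\pi)$. So for $0<s'<s$
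\[
0\le\arg c(s')\le\vartheta(s')\le\arg(c(s)-c(s'))\le\vartheta(s)<\pi .
\]
Since $c(s)$ is the sum of $c(s')$ and $c(s)-c(s')$, we get $\arg c(s)\le\arg(c(s)-c(s'))$. If $s\ge s_*$, then $\vartheta(s)=\arg c(s)+\alpha$. The angle between the tangent at $s$ and the chord $c(s)-c(s')$ is then at most $\alpha$, whence
\[
\frac{\partial}{\partial s}|c(s)-c(s')|\ge\cos\alpha=\frac1\kappa .
\]
Integration from $\max(s',s_*)$ to $s$ completes the proof.
\end{proof}

By Lemma~\ref{l4}, $m(\kappa)$ is the best constant in Lemma~\ref{l3}; in particular, $m$ is nonincreasing. The proof also reduces \eqref{defm} to a minimization along two explicit curves. At both ends of the range more can be said. Let $w_0\approx1.166$ be the root of $\tan w=2w$ in $(0,\pi/2)$.

\begin{lemma}\label{l5}
{\rm(i)} As $\kappa\downarrow1$, $\ 1-m^2(\kappa)\sim(\kappa^2-1)\ln^2(\kappa^2-1)$.

{\rm(ii)} If $\kappa=w/\sin w$ with $w_0\le w\le\pi/2$, then $m(\kappa)=1/(2\sin w)$.
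\end{lemma}

\begin{proof}
(i) Since $k(\varphi)\sim\varphi/3$ at zero, we have $\varphi_*\sim3\nu$, $\psi_*\sim2\nu$ and $r_*\sim9\nu/2$ as $\nu\to0$. Hence $\Psi(r)=\nu(\ln(r/\nu)+O(1))$ uniformly in $r$. For $z=re^{i\psi}$ with $\psi>0$,
\[
1-\frac{|z-i|^2}{|z|^2}=\frac{2\sin\psi}r-\frac1{r^2}\le\min\Bigl\{\psi^2,\frac{2\psi}r\Bigr\}.
\]
For small $\nu$ a minimizer in \eqref{defm} has $r>\frac12>r_*$, so $0<\psi\le\Psi(r)$. The right-hand side is then at most $(4+o(1))\nu^2\ln^2\nu$ if $r\le1/\nu$, and it is $O(\nu^2|\ln\nu|)$ if $r>1/\nu$. Conversely, at the point of the spiral with $1/r=2\nu|\ln\nu|$ we have $\psi\sim1/r$. This point lies in $\mathcal A$, and there the left-hand side equals $(4+o(1))\nu^2\ln^2\nu$. It remains to recall that $\nu^2=\kappa^2-1$.

(ii) We may assume that $w<\pi/2$. The circular arc of angle $2w$ is $\kappa$-admissible, so Lemma~\ref{l3} gives $m(\kappa)\le1/(2\sin w)$. Hence $m(\kappa)=1/(2\sin v)$ for some $v\in[w,\pi/2)$. Consider the points $z\in\mathcal E$ with $|z|=2|z-i|\sin v$; the minimizer $z_0$ is one of them. For $t=|z-i|$ and $\beta=\arg(z-i)+\pi/2$ the law of cosines gives
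\[
\sin^2\frac\beta2=t\sin^2v-\frac{(t-1)^2}{4t}.
\]
As $t$ runs from $1$ to $|z_0-i|$, the angle $\beta$ increases from $2v>\pi/2$ and does not exceed $\pi$. Put $y=\sqrt{1-t^{-2}}\in[0,1]$. By \eqref{defL},
\[
\frac{dL}{dt}=\frac{2\sin^2v-y^2/2}{\sin\beta}+y\ge\tan v-\frac{y^2}{2\sin2v}+y .
\]
The last expression is concave in $y$. At $y=0$ it equals $\tan v\ge2v$. At $y=1$ it equals $\frac34\tan v-\frac14\cot v+1\ge\frac32v+\frac78\ge2v$. Since $L=2v$ at $t=1$, we obtain $L(z_0)\ge2v|z_0-i|=|z_0|\,v/\sin v$. On the other hand, \eqref{adm} for the curve of Lemma~\ref{l4} gives $L(z_0)\le\kappa|z_0|$. So $v=w$.
\end{proof}

Part (ii) covers $1.61\le\kappa^2\le\pi^2/4$. The following rounded values illustrate \eqref{defm} and are not used in the proofs.
\[
\begin{array}{c|cccccc}
\kappa^2&1.01&1.1&1.25&1.5&2&\ge\pi^2/4\\\hline
m^2(\kappa)&0.86&0.57&0.42&0.32&0.26&0.25
\end{array}
\]

We return to the regression model. Let $\kappa_T(R)$ be the least $\kappa\ge1$ such that the curve $t\mapsto F((1-t)u)$, $0\le t\le1$, reparametrized by arc length, is $\kappa$-admissible for every $u\in U_T(\theta)$ with $\|u\|\le3R$. These curves lie in $M$ because $\varTheta$ is convex. By {\bf R3}, the part of such a curve over $[0,t]$ has length at most $t\|u\|\sqrt{c_1/d_0}$ and chord at least $t\|u\|\sqrt{c_0/d_0}$. Hence
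\begin{equation}\label{kappa}
\kappa_T(R)\le\sqrt{c_1/c_0}.
\end{equation}

\begin{thm}\label{t2}
Under {\bf N1}, {\bf N2} and {\bf R3}, for all $T>T_0$ and all $R>0$,
\begin{equation}\label{main}
P\{\|s_T(\theta_T-\theta)\|\ge R\}\le\biggl[10^6\sqrt{\frac{c_1}{c_0}}\Bigl(1+\frac{c_0R^2}{qd_0}\Bigr)^3\biggr]^q\exp\Bigl\{-m^2\bigl(\kappa_T(R)\bigr)\frac{c_0R^2}{2d_0}\Bigr\}.
\end{equation}
The exponential factor is at most $\exp\{-b_*R^2\}$, with $b_*$ given by \eqref{bstar}. In particular, for every $b<b_*$ there is $B=B(b,q,c_0,c_1,d_0)$ such that
\begin{equation}\label{gauss}
P\{\|s_T(\theta_T-\theta)\|\ge R\}\le B\exp\{-bR^2\},\qquad T>T_0,\ R>0 .
\end{equation}
\end{thm}

\begin{proof}
Put $K=\sqrt{c_1/c_0}$ and $\sigma=R\sqrt{c_0/d_0}$. If $\sigma^2<16q$, the right-hand side of \eqref{main} exceeds $(10^6e^{-8})^q>1$. So let $\sigma^2\ge16q$. Set
\[
\sigma_j=2^j\sigma,\qquad M_j=\{y\in M:\sigma_j\le\|y\|_T\le2\sigma_j\},\qquad j\ge0.
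\]
By {\bf R3}, the inequality $\|\hat u\|\ge R$ implies that $F(\hat u)\in M_j$ for some $j$.

We apply Lemma~\ref{l2} to each nonempty $M_j$, with
\[
n=q,\qquad\Lambda=2\sigma_j,\qquad A=3K,\qquad h=q/\sigma_j\le\sigma_j .
\]
The set $F^{-1}(M_j)$ lies in a ball of radius $\Lambda\sqrt{d_0/c_0}$, and $F$ is Lipschitz with constant $\sqrt{c_1/d_0}$. So for $r\le\Lambda$ the set $M_j$ contains an $r$-net with at most $(1+2K\Lambda/r)^q\le(A\Lambda/r)^q$ points, as required.

Let $F(u)\in\Pi(x)$ and $\dist(F(u),M_j)\le h$. If $j=0$, then $\|F(u)\|_T\le3\sigma$, and hence $\|u\|\le3R$. Lemma~\ref{l3}, applied to the curve $F((1-t)u)$, which ends at $0$, gives $\|x\|_T\ge m(\kappa_T(R))\|F(u)\|_T$. For $j\ge1$ we use \eqref{half}. With $m_0=m(\kappa_T(R))$ and $m_j=\frac12$ for $j\ge1$, we obtain
\[
D^2(M_j,h)\ge m_j^2(\sigma_j-h)^2\ge m_j^2\sigma_j^2-2q .
\]
Lemma~\ref{l2} now yields
\[
P\{F(\hat u)\in M_j\}\le\bigl(2880\,eK(\sigma^2/q)^3\bigr)^q\,64^{jq}\exp\{-m_j^2\sigma_j^2/2\}.
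\]
For $j\ge1$ we have $m_j^2\sigma_j^2/2=4^{j-1}\sigma^2/2\ge m_0^2\sigma^2/2+24q(j-1)$. Moreover,
\[
1+\sum_{j\ge1}64^{jq}e^{-24q(j-1)}\le1+65^q\le66^q,\qquad 66\cdot2880\,e<10^6 .
\]
Summation over $j$ proves \eqref{main}. The other assertions follow from \eqref{kappa} and the monotonicity of~$m$.
\end{proof}

The ratio of $b_*$ to the constant in \eqref{old} is $4(1+q)m^2(\sqrt{c_1/c_0})$. We do not claim that the polynomial factor in \eqref{main} is optimal.

\section{Exactness of the constants in the case of a stationary noise}\label{s4}

{\bf N3.} The process $\varepsilon$ is stationary and has a spectral density $f$ with $f_0=\sup_\lambda f(\lambda)<\infty$.
\smallskip

As noted in~\cite{IO}, the Plancherel identity then gives {\bf N2}(ii) with $d_0=2\pi f_0$. This yields the following corollary.

\begin{cor}\label{c1}
Under {\bf N1}, {\bf N2}{\rm(i)}, {\bf N3} and {\bf R3}, inequality \eqref{main} holds with $d_0=2\pi f_0$, and \eqref{gauss} holds for every $b<c_0m^2(\sqrt{c_1/c_0})/(4\pi f_0)$.
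\end{cor}

No larger constant is possible, even for Gaussian noise.

\begin{thm}\label{t3}
Let $q\ge1$ and $d_0>0$. There is a stationary Gaussian noise satisfying {\bf N1}--{\bf N3}, with $2\pi f_0=d_0$, for which the following holds.

{\rm(i)} Let $0<c_0<c_1$ and $b>b_*$. There is a model satisfying {\bf R3} with these $c_0,c_1$ and $s_T=T^{1/2}\mathbb I_q$, and there is $\sigma>0$, such that for $R=\sigma T^{1/2}$
\[
e^{bR^2}P\{\|s_T(\theta_T-\theta)\|\ge R\}\to\infty,\qquad T\to\infty .
\]

{\rm(ii)} Let $\delta\in(0,\frac12)$ and $b_0>1/(4\delta^2)$. There is a model satisfying {\bf R1} and {\bf R2} in which, whatever $B_0$ is, \eqref{general} fails for some arbitrarily large $T$ and $R$.
\end{thm}

\begin{proof}
Let $\varepsilon$ be the centred stationary Gaussian process whose spectral density equals $d_0/(2\pi)$ on $[-1,1]$ and vanishes elsewhere. Its covariance function is smooth, so it has a continuous version, and {\bf N1}--{\bf N3} hold.

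(i) Put $\kappa=\min\{\sqrt{c_1/c_0},\pi/2\}$, so that $b_*=c_0m^2(\kappa)/(2d_0)$. With the curve $c$ of Lemma~\ref{l4}, define points of $\mathbb C=\mathbb R^2$ by $p(t)=c(St)/|c(S)|$, $0\le t\le1$, and $x=i/|c(S)|$. Then
\[
|t-t'|\le|p(t)-p(t')|\le\kappa|t-t'|,\quad|p'(t)|=\kappa,\quad|x-p(0)|\le|x-p(t)|,\quad|x-p(1)|=m(\kappa).
\]
Fix $\kappa_1\in(1,\kappa)$ and a small $\eta\in(0,\frac13)$. Put $\kappa_2=((1-\eta^2)\kappa^2+\eta^2\kappa_1^2)^{1/2}$ and
\begin{gather*}
\varTheta=(0,1)\times(-1,1)^{q-1},\qquad\theta=(1-\eta,0,\ldots,0),\\
W(\tau)=\sqrt{c_0}\,\bigl(\sqrt{1-\eta^2}\,p(\tau_1),\ \eta\kappa_1\tau_1,\ \kappa_2\tau_2,\ldots,\kappa_2\tau_q\bigr)\in\mathbb R^{q+2},\\
a(t,\tau)=\langle W(\tau),y(t)\rangle,\qquad y_j(t)=\sqrt2\cos\frac{jt}{q+3},\quad j=1,\ldots,q+2 .
\end{gather*}
For $\tau\ne\tau'$ we have
\begin{equation}\label{slack}
c_0<c_0\bigl(1+\eta^2(\kappa_1^2-1)\bigr)\le\frac{\|W(\tau)-W(\tau')\|^2}{\|\tau-\tau'\|^2}\le c_0\kappa_2^2<c_1 .
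\end{equation}
The matrices $J_T=(T^{-1}\langle y_j,y_l\rangle_T)_{j,l}$ converge to $\mathbb I_{q+2}$. Hence {\bf R3} holds for large $T$. Also $d_{iT}^2(\tau)/T\to c_0\kappa_2^2$ for each $i$, uniformly in $\tau$. So $s_T$ is comparable with $d_T(\tau)$, as is required in~\cite{IO}.

Let $V_T=T^{-1}\int_0^TX(t)y(t)\,dt$. The l.s.e. minimizes
\[
\langle J_TW(\tau),W(\tau)\rangle-2\langle V_T,W(\tau)\rangle .
\]
Put $\tilde x=\sqrt{c_0}\,(\sqrt{1-\eta^2}\,x,0,\ldots,0)$. The function $\|\tilde x-W(\tau)\|^2$ attains its minimum on $\varTheta^c$ only at $\tau=0$. By compactness there is an open ball $\mathcal O$ centred at $\tilde x$ such that, for large $T$,
\begin{equation}\label{far}
V_T\in\mathcal O\quad\Longrightarrow\quad\theta_{1T}\le\eta\quad\Longrightarrow\quad\|\theta_T-\theta\|\ge1-2\eta .
\end{equation}

The vector $V_T$ is Gaussian with mean $J_TW(\theta)\to W(\theta)$. The frequencies $j/(q+3)$ are less than $1$, so $\int_0^Te^{i\lambda t}y_j(t)\,dt=O(1/|\lambda|)$ for $|\lambda|\ge1$, uniformly in $T$. By the Plancherel identity, the covariance matrix of $V_T$ is $T^{-1}d_0J_T+O(T^{-2})$. Integrating the Gaussian density over arbitrarily small balls around $\tilde x$, we find
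\begin{equation}\label{lower}
\liminf_{T\to\infty}T^{-1}\ln P\{V_T\in\mathcal O\}\ge-I_\eta,\qquad I_\eta=\frac{\|\tilde x-W(\theta)\|^2}{2d_0}.
\end{equation}
As $\eta\to0$, $I_\eta\to c_0|x-p(1)|^2/(2d_0)=b_*$. Choose $\eta$ so that $I_\eta<b(1-2\eta)^2$. Then \eqref{far} and \eqref{lower} prove (i) with $\sigma=1-2\eta$.

(ii) Take the same model with $c_0=1$ and $c_1=\pi^2/4$, so that $I_\eta\to1/(8d_0)$. Use now the normalization $d_T(\theta)=\kappa_2T^{1/2}(\mathbb I_q+o(1))$. By \eqref{slack}, for large $T$ condition {\bf R1} holds with $\rho=1$, and {\bf R2} holds with $g_T(R)=\delta^2R^2/(2d_0\kappa_2^2)$. Let $R=(1-3\eta)\kappa_2T^{1/2}$. By \eqref{far} and \eqref{lower}, the probability in \eqref{general} is at least $\exp\{-T(I_\eta+o(1))\}$. On the other hand, $b_0g_T(R)/T=b_0\delta^2(1-3\eta)^2/(2d_0)$, which exceeds $I_\eta$ for small $\eta$.
\end{proof}

The deviations in Theorem~\ref{t3} are comparable with the diameter of $\varTheta$. For smaller deviations the local quantity $\kappa_T(R)$ may give more, as Example~\ref{e2} shows.

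\section{Two examples}\label{s5}

In both examples the noise satisfies {\bf N1}, {\bf N2}(i) and {\bf N3}, and $s_T=T^{1/2}\mathbb I_q$.

\begin{exm}
Consider the estimation of a phase: $a(t,\tau)=\sqrt2\cos(\lambda_0t+\tau)$ with $\lambda_0>0$ and $\varTheta=(-w,w)$, where $w_0\le w\le\pi/2$. Uniformly in $\tau\ne\tau'$,
\[
T^{-1}\|a(\cdot,\tau)-a(\cdot,\tau')\|_T^2=(1+o(1))\,4\sin^2\frac{\tau-\tau'}2 .
\]
So {\bf R3} holds with any $c_0<(\sin w/w)^2$ and any $c_1>1$. By Corollary~\ref{c1} and Lemma~\ref{l5}(ii), inequality \eqref{gauss} holds, with a suitable $T_0$, for every $b<1/(16\pi f_0w^2)$. The bound \eqref{old} gives $b<\sin^2w/(32\pi f_0w^2)$.
\end{exm}

\begin{exm}\label{e2}
Let $a(t,\tau)=\exp\langle\tau,y(t)\rangle$, where $y$ is continuous and $\|y(t)\|\le\bar y$. Assume that the matrices $(T^{-1}\langle y_j,y_l\rangle_T)_{j,l}$ converge to a positive definite matrix $J$, and let $\underline a>0$ be the infimum of $a$. It is shown in \cite[Section 4]{IO} that {\bf R3} holds with any $c_0<\underline a^2\lambda_{\min}(J)$ and some $c_1$. The constant obtained there is any $b<\underline a^2\lambda_{\min}(J)/(16\pi f_0(1+q))$.

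Here $c_1/c_0$ may be arbitrarily large, but
\[
\kappa_T(R)\le\chi:=\exp\{3\bar yRT^{-1/2}\}.
\]
To see this, let $\|u\|\le3R$ and $c(v)=F((1-v)u)$. For each $t$ the derivative $c'(v)(t)$ keeps its sign and changes by a factor of at most $\chi$ as $v$ runs over $[0,1]$. Hence $\chi\,|c(v_0)(t)-c(0)(t)|\ge v_0|c'(v)(t)|$ for $0\le v\le v_0$. Taking norms and averaging over $v$ gives $\int_0^{v_0}\|c'(v)\|_T\,dv\le\chi\|c(v_0)-c(0)\|_T$, as claimed.

If $R\to\infty$ and $R=o(T^{1/2})$, then $m(\kappa_T(R))\to1$ by Lemma~\ref{l5}(i). Inequality \eqref{main} therefore gives
\[
\limsup R^{-2}\ln P\{\|T^{1/2}(\theta_T-\theta)\|\ge R\}\le-\frac{\underline a^2\lambda_{\min}(J)}{4\pi f_0}.
\]
In this zone the exponent is $4(1+q)$ times that of~\cite{IO}.
\end{exm}

\end{document}
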